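\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newcommand{\Alg}{\mathcal{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\allOne}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Lower Bounds for Path Finding in Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
How much of a random $n$-node graph must an algorithm inspect before it can name a path between two given nodes? Alon, Gr\o nlund, J\o rgensen and Larsen proved lower bounds for this task when a query returns all edges at a node. They treated Erd\H{o}s-R\'{e}nyi graphs with edge probability $p \geq 1.5\ln(n)/n$ and random regular graphs of constant degree. We give a short proof of both bounds: take the edge of the reported path that the algorithm examined last, delete or switch it, and count. The proof uses no tail bound and no configuration model, and it does not track connected components. It shows that $q$ queries succeed with probability at most $p+2pq+2p^2nq^2$ for every $p$, and with probability at most $5d^2(q+1)^2/n$ for every degree $d$. For completeness, we also derive the accompanying upper bounds for expanders from known spectral arguments.
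\end{abstract}

\section{Introduction}
A path between two nodes $s$ and $t$ of an undirected graph can often be found without reading most of the graph. In a sparse random graph, the birthday paradox suggests that breadth first searches (BFS) from $s$ and from $t$ meet when each has reached about $\sqrt n$ of the $n$ nodes. Alon, Gr\o nlund, J\o rgensen and Larsen~\cite{agjl} showed that sufficiently strong expansion can take the place of randomness here. They also showed that on random graphs no algorithm does substantially better than the birthday paradox suggests.

These lower bounds are the part of~\cite{agjl} that its authors single out as their main technical contribution, and the purpose of this work is to give a simpler proof of them. We also prove the upper bounds, so that the whole picture is self-contained, but we claim no new ideas for that part. Theorems~\ref{thm:bfs}--\ref{thm:reg} are numbered like their counterparts in the arXiv version of~\cite{agjl}.

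All graphs are simple and have node set $[n]=\{1,\dots,n\}$. A $d$-regular graph is an $(n,d,\lambda)$-graph if all eigenvalues of its adjacency matrix, except for one copy of $d$, lie in $[-\lambda,\lambda]$. It is Ramanujan if this holds with $\lambda=2\sqrt{d-1}$.

\paragraph{Shortest $s$-$t$ Path.}
The first two results bound the cost of bidirectional BFS for most destinations $t$.

\begin{theorem}[\cite{agjl}]
\label{thm:bfs}
Let $s$ be a node of an $(n,d,\lambda)$-graph with $d\geq 3$ and $\lambda<d$, and let $0<\delta<1$. For all but at most $\delta n$ nodes $t$, bidirectional BFS returns a shortest $s$-$t$ path and visits at most $6(d-1)^{\lceil (1/4)\lg_{d/\lambda}(n/\delta)\rceil}$ nodes.
\end{theorem}

\begin{theorem}
\label{thm:ram}
For a Ramanujan graph of degree $d\geq 3$, the bound in Theorem~\ref{thm:bfs} may be replaced by $12d\sqrt{n/\delta}$.
\end{theorem}

The conditions $d\geq3$ and $\lambda<d$ are implicit in the original form of Theorem~\ref{thm:bfs}. For constant $d$, the choice $\delta=\ln^{-3}(n)$ in Theorem~\ref{thm:ram} gives the bound $O(\sqrt n\ln^{3/2}(n))$ of~\cite{agjl}, whose proof also leaves a factor of order $d$ in the constant. Both theorems follow at once from a short estimate of Nestoridi and Sarnak~\cite{ns}, in the tradition of Chung's diameter bound~\cite{chung}. We know of nothing simpler, and we reproduce their argument.

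\paragraph{Short $s$-$t$ Path.}
To handle every pair of nodes, the algorithm BFS + Random Walks of~\cite{agjl} grows a BFS tree around $s$ and tries to hit it with short random walks from $t$.

\begin{theorem}[\cite{agjl}]
\label{thm:walk}
Let $s,t$ be nodes of an $(n,d,\lambda)$-graph with $d\geq 1$ and $\lambda\leq d/2$, and let $0<\delta<1$. BFS + Random Walks visits $O(\sqrt{n\ln(1/\delta)}+\ln n)$ nodes, and with probability at least $1-\delta$ it returns an $s$-$t$ path of length $O(\lg_{d/\lambda}(n))$.
\end{theorem}

The term $\ln n$ pays for a single walk when $\delta$ is very close to $1$. It does not appear in~\cite{agjl}, where the BFS tree is assumed to have at least $\sqrt n$ nodes.

\paragraph{Lower Bounds.}
We now turn to our main subject. Fix two distinct nodes $s$ and $t$. A \emph{node-incidence query} names a node and returns the set of edges at that node. An algorithm may be adaptive and randomized. It \emph{succeeds} if it outputs any $s$-$t$ path of the input graph, and the path may contain edges that it has merely guessed.

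\begin{theorem}
\label{thm:er}
Let $0\leq p\leq 1$. On an Erd\H{o}s-R\'{e}nyi graph, in which every pair of nodes is an edge independently with probability $p$, an algorithm making at most $q$ node-incidence queries succeeds with probability at most
\[
p+2pq+2p^2nq^2 .
\]
In particular, $o(1/(p\sqrt n))$ queries succeed with probability at most $p+o(1)$.
\end{theorem}

\begin{theorem}
\label{thm:reg}
Let $1\leq d<n$ with $dn$ even. On a uniformly random $d$-regular graph, an algorithm making at most $q$ node-incidence queries succeeds with probability at most
\[
5d^2(q+1)^2/n .
\]
In particular, if $d=o(\sqrt n)$, then $o(\sqrt n/d)$ queries succeed with probability $o(1)$.
\end{theorem}

The lower bounds of~\cite{agjl} are the asymptotic statements above in the cases $p\geq1.5\ln(n)/n$ and $d=O(1)$.

The original proofs follow the algorithm one query at a time. They condition on the answers so far, and use three cases to bound the probability that the next query joins the discovered components of $s$ and $t$. For Erd\H{o}s-R\'{e}nyi graphs, a Chernoff bound keeps these components small, which is the source of the restriction on $p$. For regular graphs, the problem is first reduced to a query problem on random matchings, that is, to the configuration model. The reduction relies on a cited estimate for the probability that this model gives a simple graph, and it loses a factor $\exp(O(d^2))$.

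Step-by-step birthday arguments of this kind are familiar from the work of Goldreich and Ron~\cite{gr}. The closest variant we know for regular graphs is due to Biswas, Pyne and Rubinfeld~\cite[Lemmas 4.6--4.8]{bpr}. For constant $d$ and random-neighbor probes, they sum a conditional edge probability over the steps, and they too obtain this probability from the configuration model. For Erd\H{o}s-R\'{e}nyi graphs with $p=c/n$ and probes of single pairs, Angel, Benjamini, Ofek and Wieder~\cite[Theorem 11]{abow} proved an $\Omega(n^{3/2})$ bound. Like them, we control the discovered edges through their expected number.

Our proof looks at a single edge of the output. We attach to each graph a short list of node pairs, and we observe that every successful run has an edge that stays on the list when it is removed from the graph. This observation is deterministic and is the same for both models. Each theorem then follows from one double count. In an Erd\H{o}s-R\'{e}nyi graph we remove the edge by deleting it. In a regular graph we remove it by a switching, a standard device for estimating edge probabilities (see McKay~\cite{mckay}, and Joos and Perarnau~\cite[Lemma 3]{jp} for a count much like ours). Our contribution is to apply these operations directly to the last examined edge of the reported path. As a result, we never have to describe a random regular graph conditioned on the answers to queries.

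\paragraph{Overview.}
Section~\ref{sec:upper} contains the proofs of Theorems~\ref{thm:bfs}--\ref{thm:walk}. Section~\ref{sec:lower} contains the new proof of Theorems~\ref{thm:er} and~\ref{thm:reg}. It can be read on its own and uses no outside results.

\section{Upper Bounds}
\label{sec:upper}
Let $A$ be the adjacency matrix of an $(n,d,\lambda)$-graph. We write $\allOne$ for the all-ones vector, $e_v$ for the indicator vector of a node $v$, and $\|\cdot\|$ for the Euclidean norm.

\subsection{Shortest Path}
Bidirectional BFS adds a layer to the trees of $s$ and $t$ in turn, until they share a node. If the trees have depths $a$ and $b$ and are disjoint, then $\dist(s,t)>a+b$. The first shared node therefore gives a shortest path. If $\dist(s,t)\leq 2r$, then neither tree grows beyond depth $r$, and for $d\geq3$ the number of visited nodes is at most
\begin{equation}
\label{eq:ball}
2\left(1+d\cdot\frac{(d-1)^r-1}{d-2}\right)\leq 6(d-1)^r .
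\end{equation}
It thus suffices to show that few nodes are far from $s$.

\begin{lemma}[{Nestoridi and Sarnak~\cite[Lemma 3.1]{ns}}]
\label{lem:far}
Let $f$ be a real polynomial of degree at most $k$ with $|f|\leq1$ on $[-\lambda,\lambda]$. The set $Z$ of nodes at distance more than $k$ from $s$ satisfies $|Z|f(d)^2<n^2$.
\end{lemma}

\begin{proof}
The vector $x=e_s-\allOne/n$ is orthogonal to $\allOne$, so $\|f(A)x\|\leq\|x\|<1$. Since $f(A)e_s$ vanishes on $Z$, the vector $f(A)x=f(A)e_s-f(d)\allOne/n$ equals $-f(d)/n$ at every node of $Z$.
\end{proof}

For Theorem~\ref{thm:bfs}, take $r=\lceil(1/4)\lg_{d/\lambda}(n/\delta)\rceil$ and $f(y)=(y/\lambda)^{2r}$. Then $f(d)^2\geq n/\delta$, so fewer than $\delta n$ nodes are at distance more than $2r$ from $s$. The bound~\eqref{eq:ball} applies to all other nodes.

For Theorem~\ref{thm:ram}, let $\lambda=2\sqrt{d-1}$ and let $r$ be the least integer with $(d-1)^r\geq2\sqrt{n/\delta}$. As in~\cite{ns}, take $f(y)=T_{2r}(y/\lambda)$, where the Chebyshev polynomial $T_k$ is the polynomial of degree $k$ with $T_k((z+z^{-1})/2)=(z^k+z^{-k})/2$. Complex $z$ with $|z|=1$ show that $|f|\leq1$ on $[-\lambda,\lambda]$, and $z=\sqrt{d-1}$ gives $f(d)\geq(d-1)^r/2\geq\sqrt{n/\delta}$. Again~\eqref{eq:ball} applies to all but $\delta n$ nodes, and $6(d-1)^r\leq12d\sqrt{n/\delta}$ by the minimality of $r$.

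\subsection{Connecting Path}
Put $\ell=\lceil\lg_{d/\lambda}(n)\rceil$ and $k=\lceil\sqrt{7n\ln(1/\delta)}\rceil$. Any edge $uv$ gives a vector $e_u-e_v$ with Rayleigh quotient $-1$, so $\lambda\geq1$. Hence $2\leq d/\lambda<n$, and $2\leq\ell\leq 2\lg_{d/\lambda}(n)=O(\ln n)$.

The algorithm collects a set $V_s$ of $\min\{k,n\}$ nodes by BFS from $s$. It then runs $\lceil k/(3\ell)\rceil$ independent random walks of $3\ell$ steps from $t$, for a total of $O(k+\ell)$ visited nodes. Lemma~\ref{lem:far} with $f(y)=(y/\lambda)^\ell$ shows that every node is within distance $\ell$ of $s$. A walk that hits $V_s$ therefore yields an $s$-$t$ path of length at most $4\ell$. We may assume $k<n$, since otherwise $t\in V_s$.

We bound the probability of missing $V_s$ by the classical norm argument for expander walks~\cite{aks,afwz}. Let $P=A/d$. If a vector $x$ vanishes on $V_s$, then $(\allOne^Tx)^2\leq(n-k)\|x\|^2$ by Cauchy-Schwarz. Splitting $x$ into its parts parallel and orthogonal to $\allOne$, and using $\lambda/d\leq1/2$, we get
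\begin{equation}
\label{eq:decay}
\|Px\|^2\leq\frac{(\allOne^Tx)^2}{n}+\frac14\left(\|x\|^2-\frac{(\allOne^Tx)^2}{n}\right)\leq\left(1-\frac{3k}{4n}\right)\|x\|^2 .
\end{equation}
Let $x_0$ be $P^\ell e_t$ with its entries in $V_s$ set to zero, and let $x_{i+1}$ be $Px_i$ with its entries in $V_s$ set to zero. Then $\allOne^Tx_{2\ell}$ is the probability that a walk is outside $V_s$ at all times $\ell,\dots,3\ell$. We have $\|x_0\|^2\leq1/n+(\lambda/d)^{2\ell}\leq1/n+1/n^2$. By~\eqref{eq:decay} and $k\ell\geq2$,
\[
(\allOne^Tx_{2\ell})^2\leq n\|x_{2\ell}\|^2\leq\left(1+\frac1n\right)\left(1-\frac{3k}{4n}\right)^{2\ell}\leq\exp\left(\frac{1-3k\ell/2}{n}\right)\leq\exp(-k\ell/n).
\]
One walk thus misses $V_s$ with probability at most $\exp(-k\ell/(2n))$, and all of them do so with probability at most $\exp(-k^2/(6n))\leq\delta$. This proves Theorem~\ref{thm:walk}.

\section{Lower Bounds}
\label{sec:lower}
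By averaging over the random choices, it is enough to consider a deterministic algorithm $\Alg$ that makes at most $q$ queries. We may assume that $\Alg$ always outputs a sequence of distinct nodes from $s$ to $t$, since cutting out cycles keeps a correct answer correct. Let $\alpha$ be its success probability.

Consider the run of $\Alg$ on a graph $G$. A pair of nodes is \emph{examined} at the first moment when one of its two nodes is queried. Let $W(G)$ consist of $s$, $t$ and all neighbors of queried nodes. The \emph{shortlist} $\cL(G)$ consists of the following unordered pairs:
\begin{itemize}
\item every pair $uv$ such that $u$ is queried and $v\in W(G)$;
\item the first pair of consecutive nodes in the output that is never examined, if there is one.
\end{itemize}
Thus
\begin{equation}
\label{eq:list}
|\cL(G)|\leq1+q|W(G)| .
\end{equation}
We say that two graphs \emph{agree on} a set of nodes $Q$ if they have the same edges incident to $Q$. Both lower bounds rest on the following observation.

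\begin{lemma}
\label{lem:last}
If $\Alg$ succeeds on $G$, then there are an edge $uv$ of $G$ and a set $Q$ of at most $q$ nodes, with $u,v\notin Q$, such that $uv\in\cL(H)$ for every input graph $H$ that agrees with $G$ on $Q$.
\end{lemma}

\begin{proof}
If some edge of the reported path is never examined, let $uv$ be the first such edge and let $Q$ be the set of all queried nodes. The runs on $G$ and $H$ are identical, so $uv\in\cL(H)$.

Otherwise, let $uv$ be an edge of the path that is examined last, say by a query to $u$. Let $Q$ be the set of nodes queried before that moment, so that $u,v\notin Q$. On $H$, the algorithm gets the same answers at the nodes of $Q$, and so it also queries these nodes and then $u$. It remains to check that $v\in W(H)$. This is clear if $v\in\{s,t\}$. If not, then $v$ has a second neighbor $w\neq u$ on the path. The edge $vw$ is examined no later than $uv$, which forces $w\in Q$. Hence $vw$ is also an edge of $H$, and $v\in W(H)$.
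\end{proof}

For every $G$ on which $\Alg$ succeeds, we fix one such edge and set, and we call the edge the \emph{last edge} of $G$.

\subsection{Erd\H{o}s-R\'{e}nyi}
Here we delete the last edge. We may assume $0<p<1$. Let $\bG$ be the random input graph, and give each pair $(H,e)$ with $e\in\cL(H)$ the weight $\Pr[\bG=H]$. The total weight is $\E|\cL(\bG)|$.

Suppose that $\Alg$ succeeds on $G$, with last edge $e$. By Lemma~\ref{lem:last}, both $(G,e)$ and $(G-e,e)$ are among the weighted pairs. Their weights add up to
\[
\Pr[\bG=G]\left(1+\frac{1-p}{p}\right)=\frac{\Pr[\bG=G]}{p}.
\]
Either of the two pairs $(H,e)$ determines $G=H\cup\{e\}$, so no pair arises from two different graphs $G$. Summing over $G$ gives $\alpha\leq p\E|\cL(\bG)|$.

A query examines fewer than $n$ new pairs, and each is an edge with probability $p$, independently of the earlier answers. The expected number of distinct edges returned is therefore at most $pnq$. Apart from $s$ and $t$, every node of $W(\bG)$ is an endpoint of such an edge, so $\E|W(\bG)|\leq2+2pnq$. Now~\eqref{eq:list} gives
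\[
\alpha\leq p\bigl(1+q(2+2pnq)\bigr)=p+2pq+2p^2nq^2,
\]
which proves Theorem~\ref{thm:er}.

\subsection{$d$-Regular Graphs}
Deleting the last edge would destroy regularity, so here we switch it with another edge. Let $R$ be the number of $d$-regular graphs on $[n]$, so that $\Alg$ succeeds on $\alpha R$ of them. By~\eqref{eq:list}, every $d$-regular graph $H$ has
\[
|\cL(H)|\leq1+q(2+dq)\leq d(q+1)^2 .
\]

Suppose that $\Alg$ succeeds on $G$, with last edge $uv$ and set $Q$. Name the endpoints so that $u<v$, and write $N[u]$ for the set consisting of $u$ and its neighbors in $G$. Choose an ordered pair $(x,y)$ of adjacent nodes with
\[
x\notin Q\cup N[u]\qquad\text{and}\qquad y\notin Q\cup N[v].
\]
There are $dn$ ordered pairs of adjacent nodes, and each of the two conditions excludes at most $d(q+d+1)$ of them. So there are at least $d(n-2(q+d+1))$ choices.

The nodes $u,v,x,y$ are distinct and lie outside $Q$, and neither $ux$ nor $vy$ is an edge of $G$. Therefore
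\[
H=G-uv-xy+ux+vy
\]
is a simple $d$-regular graph that agrees with $G$ on $Q$. By Lemma~\ref{lem:last}, we have $uv\in\cL(H)$.

The tuple $(H,uv,x,y)$ determines $(G,x,y)$, since we can undo the switch. There are $R$ possibilities for $H$, then at most $d(q+1)^2$ for $uv\in\cL(H)$, and then at most $d^2$ for $x$ and $y$, which are neighbors of $u$ and $v$ in $H$. Comparing the two counts,
\[
\alpha R\cdot d\bigl(n-2(q+d+1)\bigr)\leq R\cdot d^3(q+1)^2 .
\]
Since $\alpha\leq1$ and $q+d+1\leq2d(q+1)$, we conclude that
\[
\alpha n\leq d^2(q+1)^2+2(q+d+1)\leq5d^2(q+1)^2,
\]
which proves Theorem~\ref{thm:reg}.

Finally, the asymptotic statements in Theorems~\ref{thm:er} and~\ref{thm:reg} also hold for the expected number of queries. Let $T$ be $1/(p\sqrt n)$ or $\sqrt n/d$, respectively, and suppose that the expectation is at most $\varepsilon T$ with $0<\varepsilon=o(1)$. By Markov's inequality, allowing only $\lfloor\sqrt{\varepsilon}\,T\rfloor=o(T)$ queries lowers the success probability by at most $\sqrt\varepsilon=o(1)$.

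\end{document}
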